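\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Null}{\operatorname{Null}}

\title{Inexact Stochastic Sequential Quadratic Optimization\\ with Nonvanishing Subproblem Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential quadratic optimization method is presented for minimizing a stochastic objective function under deterministic nonlinear equality constraints. The inexact method of Curtis, Robinson, and Zhou requires linear system residuals of the order of the step size $\beta$. It is shown here that this requirement disappears if each residual is carried into the next right-hand side. When the Hessian approximations vary slowly, any solver with any fixed relative tolerance below one yields an $O(\beta+1/(K\beta))$ bound on average stationarity over $K$ iterations, and almost sure convergence to stationarity for diminishing step sizes. In particular, two MINRES iterations per step suffice. For arbitrary Hessian approximations, a randomized variant needs a bounded expected number of them. No event concerning a merit parameter is assumed. For residuals of size $t$ and Hessian changes of size $h$, the worst-case limiting error is proved to be of exact order $\min\{1,\beta+(\beta+h^2)t^2\}$. If residuals are discarded, truncated MINRES can fail for every fixed relative tolerance.
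\end{abstract}

\section{Introduction}

This paper concerns the accuracy with which the subproblems of a sequential quadratic optimization (SQO) method must be solved when the method is applied to
\begin{equation}\label{prob}
 \min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad c(x)=0,\qquad\text{where } f(x)=\E[F(x,\xi)].
\end{equation}
The function $c:\R^n\to\R^m$ and products with its Jacobian can be evaluated exactly, whereas $\nabla f$ is known only through unbiased estimates. Such problems occur in optimal control, network operation, and constrained learning. Their linear systems are often so large that a Krylov method such as MINRES \cite{PS} must be used and stopped early.

For deterministic equations, Newton's method remains locally convergent if each linear solve reduces the residual by a fixed factor $\kappa<1$, called the forcing term \cite{DES}. Inexact SQO methods are built on related tests \cite{BCN}. With stochastic gradients, two difficulties arise. The right-hand side does not vanish near a solution, so neither does the residual. Moreover, a truncated Krylov solve is a nonlinear function of the right-hand side, so it turns an unbiased gradient estimate into a biased step.

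Curtis, Robinson, and Zhou \cite{CRZ}, extending the exact method of \cite{BCRZ}, control this bias by requiring residuals of order $\beta_k$, the step size parameter. Their main theorem bounds the expected average of a stationarity measure by $O(\beta+1/(K\beta))$ if $\beta_k\equiv\beta$. It also shows that a weighted average vanishes in expectation if $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$. The theorem is conditioned on the event that a merit parameter settles at a sufficiently small value, and the gradient estimates are assumed to remain unbiased under this conditioning.

For exact solves, complexity bounds and almost sure convergence were later studied in \cite{COR} and \cite{CJW}. O'Neill \cite{ON} confined the merit parameter to the analysis and used two step sizes to reach stationarity $\epsilon_L$ and infeasibility $\epsilon_c$ in $O(\epsilon_L^{-4}+\epsilon_c^{-1})$ iterations. O'Neill and Tang \cite{OT} obtained this bound with inexact steps, and also treated rank-deficient Jacobians. Their iteration discards its residuals, and so cannot work with a fixed forcing term alone (see Theorem~\ref{thm:fail}). The inexact methods in \cite{BBG,BBZ} drive the gradient variance to zero by increasing the sample size. Closest to our aim, Na and Mahoney \cite{NM} prove almost sure convergence with a fixed number of sketching steps per iteration. Their solver is linear in the right-hand side, and the number of steps must exceed a problem-dependent threshold.

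\subsection{Contributions}

We add the residual of each linear system to the right-hand side of the next one, and prove the following.

(i) If the Hessian approximations vary slowly, both conclusions of the main theorem of \cite{CRZ} hold for every solver and every fixed forcing term $\kappa<1$ (Theorem~\ref{thm:main}). For diminishing step sizes, the stationarity measure itself tends to zero almost surely, and the residuals may even grow without bound. There is no conditioning, and no problem constant needs to be known.

(ii) Consequently, two MINRES iterations per step suffice (Corollary~\ref{cor:two}). With a final restoration phase, the total numbers of stochastic gradients and MINRES iterations are $O(\epsilon_L^{-4}+\log(1/\epsilon_c))$. For the arbitrary Hessian approximations allowed in \cite{CRZ}, a bounded expected number of MINRES iterations per step suffices (Corollary~\ref{cor:any}).

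(iii) We determine the exact worst-case dependence of the limiting error on the step size, the absolute tolerance, and the variation of the Hessian approximations (Theorem~\ref{thm:sharp}). We also show that the vanishing tolerance cannot simply be deleted from the method of \cite{CRZ} (Theorem~\ref{thm:fail}).

Carrying an error forward is the error feedback technique of gradient compression \cite{Seide,SK}. We borrow from that literature the contraction argument in Lemma~\ref{lem:Q} and the idea of correcting for the outstanding error in the analysis. Here, however, the error reaches the iterate through the inverse of an indefinite matrix that changes at every step, and it also perturbs nonlinear constraints. The merit function \eqref{Phi} is designed to handle both effects. The optional second step size, and the use of a merit function only in the analysis, follow \cite{ON}.

\subsection{Notation}

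We write $\N=\{0,1,\dots\}$ and use $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. A pair $(u,v)$ of vectors is identified with their concatenation. The Jacobian of $c$ is $J$, and a subscript $k$ on a function denotes its value at the iterate $x_k$. Define
\[
 \pi(x):=\min_{y\in\R^m}\|\nabla f(x)+J(x)^Ty\|,\qquad \nu(x):=\min\{\|c(x)\|,1\},\qquad \mu(x):=\pi(x)^2+\nu(x).
\]
The first-order stationary points of \eqref{prob} are exactly the zeros of $\mu$.

\subsection{Organization}

Section~\ref{sec:alg} states the method and Section~\ref{sec:ana} analyzes it. Section~\ref{sec:sharp} contains the lower bounds, and Section~\ref{sec:con} concludes.

\section{SQO Algorithm with Residual Feedback}\label{sec:alg}

The three assumptions in this section are in force throughout. They correspond to the standing assumptions of \cite[Section~2]{CRZ}, except that $c$ need not be bounded.

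\begin{assumption}\label{a:prob}
All points generated lie in an open convex set $\Xcal$ on which $f$ and $c$ are continuously differentiable. On $\Xcal$, one has $f\ge f_{\inf}$ and $\|\nabla f\|\le G$, the maps $\nabla f$ and $J$ are Lipschitz with constants $L$ and $\Gamma$, and the $m\le n$ singular values of $J$ lie in $[\sigma,M_J]$. The constants $G,L,\Gamma,\sigma,M_J$ are positive.
\end{assumption}

The multiplier attaining $\pi(x)$ has norm at most $G/\sigma$. Using it at another point shows that $\pi$ is Lipschitz on $\Xcal$ with constant $L+\Gamma G/\sigma$. Since $\pi\le G$, the function $\mu$ is bounded and Lipschitz on $\Xcal$.

\subsection{Computing a search direction}

Iteration $k$ uses a symmetric matrix $H_k$ and a gradient estimate $g_k$. Let $\Fcal_k$ be the $\sigma$-algebra generated by $H_k$ and everything computed before iteration $k$, and let $\E_k:=\E[\,\cdot\,|\Fcal_k]$.

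\begin{assumption}\label{a:g}
For all $k\in\N$, $\E_k[g_k]=\nabla f_k$ and $\E_k[\|g_k-\nabla f_k\|^2]\le M_g$.
\end{assumption}

\begin{assumption}\label{a:H}
There are constants $0<\zeta\le1\le M_H$ such that, for all $k\in\N$, $\|H_k\|\le M_H$ and $u^TH_ku\ge\zeta\|u\|^2$ for all $u\in\Null(J_k)$.
\end{assumption}

The method uses deterministic step sizes $0<\beta_k\le\alpha_k\le1$. The basic choice is $\alpha_k=\beta_k$, and a larger $\alpha_k$ gives more weight to feasibility. Let $e_{k-1}=(\rho_{k-1},r_{k-1})\in\R^n\times\R^m$ be the previous residual, with $e_{-1}:=0$ and $\beta_{-1}:=0$. We first remove from $c_k$ the part caused by this residual, and then clip:
\begin{equation}\label{ctilde}
 \tilde c_k:=c_k-\beta_{k-1}r_{k-1},\qquad \hat c_k:=\tilde c_k/\max\{1,\|\tilde c_k\|\}.
\end{equation}
Next, we choose any multiplier estimate with
\begin{equation}\label{dual}
 \|g_k+J_k^Ty_k\|\le\|g_k\|;
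\end{equation}
the choice $y_k=0$ is always admissible. The linear system is $A_kz=-q_k$, where
\begin{equation}\label{system}
 A_k:=\begin{bmatrix}H_k&J_k^T\\J_k&0\end{bmatrix},\qquad
 b_k:=\begin{bmatrix}g_k+J_k^Ty_k\\(\alpha_k/\beta_k)\hat c_k\end{bmatrix},\qquad
 q_k:=b_k+\frac{\beta_{k-1}}{\beta_k}e_{k-1}.
\end{equation}

\begin{center}
\fbox{\parbox{0.93\textwidth}{\textbf{Termination Test.} Given $\kappa\in[0,1)$ and a deterministic $t_k\ge0$, the vector $z_k=(d_k,\delta_k)$ is accepted if its residual $e_k=(\rho_k,r_k):=A_kz_k+q_k$ satisfies
\begin{equation}\label{test}
 \|e_k\|\le\kappa\|q_k\|+t_k.
\end{equation}}}
\end{center}

Apart from measurability, nothing else is required of the solver. Its output may depend on $g_k$ and on the whole past.

\subsection{Updating the iterate}

The step is $\beta_kd_k$, and the residual is stored for the next iteration.

\begin{algorithm}[ht]
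\caption{Inexact stochastic SQO with residual feedback}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\R^n$; $\kappa\in[0,1)$; sequences $\{\beta_k\}$, $\{\alpha_k\}$, $\{t_k\}$
\For{$k=0,1,\dots$}
\State choose $H_k$, generate $g_k$, and choose $y_k$ satisfying \eqref{dual}
\State form $q_k$ from \eqref{ctilde} and \eqref{system}
\State compute $z_k=(d_k,\delta_k)$ satisfying \eqref{test}
\State set $x_{k+1}\gets x_k+\beta_kd_k$ and $e_k\gets A_kz_k+q_k$
\EndFor
\end{algorithmic}
\end{algorithm}

A residual created with $H_k$ is corrected with $H_{k+1}$, so the difference between these matrices matters. Fix any $L_H\ge0$ and define
\begin{equation}\label{hk}
 h_k:=\max\big\{0,\ \|H_{k+1}-H_k\|-L_H\big(\|x_{k+1}-x_k\|+\sqrt{\beta_k}\big)\big\}\le 2M_H.
\end{equation}
We call $\{H_k\}$ \emph{slowly varying} if $h_k=0$ for all $k$. For suitable $L_H$, this covers a constant matrix, a Lipschitz function of $x_k$, and a running average of bounded matrices in which the newest has weight $O(\sqrt{\beta_k})$.

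\section{Analysis}\label{sec:ana}

We first show that the test can be met with a fixed amount of work. We then prove the estimates that describe a single iteration, and finally combine them into convergence results. The constants $\omega,\omega_1,\omega_2,\dots$ depend only on the constants in the assumptions, on $L_H$, and on an upper bound for $f_0-f_{\inf}+\|c_0\|$. They do not depend on $\kappa$, the tolerances, the step sizes, or the solver.

\subsection{Well-posedness}

Let the columns of $Z_k$ be an orthonormal basis of $\Null(J_k)$. MINRES is always started from zero, so its $j$th iterate for $Az=-q$ minimizes $\|Az+q\|$ over the span of $q,Aq,\dots,A^{j-1}q$.

\begin{lemma}\label{lem:wp}
There is $M_A$, depending only on $(\sigma,\zeta,M_H)$, such that $\|A_k^{-1}\|\le M_A$ for all $k$. For any $q$, the residual after $2j$ MINRES iterations on $A_kz=-q$ has norm at most $\kappa_2^j\|q\|$, where
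\[
 \kappa_2:=1-\big(M_A(M_H+M_J)\big)^{-2}\in[0,1).
\]
\end{lemma}
\begin{proof}
Let $J_k^\dagger=J_k^T(J_kJ_k^T)^{-1}$. The solution of $A_k(d,\delta)=(u,v)$ is
\begin{equation}\label{inverse}
 d=J_k^\dagger v+Z_k(Z_k^TH_kZ_k)^{-1}Z_k^T(u-H_kJ_k^\dagger v),\qquad \delta=(J_k^\dagger)^T(u-H_kd).
\end{equation}
The first claim follows from $\|J_k^\dagger\|\le1/\sigma$ and $Z_k^TH_kZ_k\succeq\zeta I$. With $M=M_H+M_J\ge\|A_k\|$, the eigenvalues of $I-A_k^2/M^2$ lie in $[0,\kappa_2]$. The vector $(I-A_k^2/M^2)^jq$ is among the residuals over which iteration $2j$ minimizes.
\end{proof}

Thus two MINRES iterations satisfy \eqref{test} with $\kappa=\kappa_2$ and $t_k=0$, and $\kappa_2$ need not be known. Any other choice of $(\kappa,t_k)$ is met within $n+m$ iterations.

\subsection{General results}

Multiplying the definition of $e_k$ by $\beta_k$ gives the identity on which the analysis rests:
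\begin{equation}\label{key}
 \beta_kA_kz_k=\beta_ke_k-\beta_{k-1}e_{k-1}-\big(\beta_k(g_k+J_k^Ty_k),\ \alpha_k\hat c_k\big).
\end{equation}
The effect of a residual on $f$ is measured by the adjoint vector
\[
 w_k=(p_k,\lambda_k):=A_k^{-1}(\nabla f_k,0),\qquad \|w_k\|\le W:=M_AG,
\]
which is never computed. By \eqref{inverse}, $p_k=Z_k(Z_k^TH_kZ_k)^{-1}Z_k^T\nabla f_k$. Since $\|Z_k^T\nabla f_k\|=\pi_k$, we have $J_kp_k=0$ and $\|p_k\|\le\pi_k/\zeta$. With $M_1:=G^2+M_g$, Assumption~\ref{a:g} gives
\begin{equation}\label{gprop}
 \E_k[\|g_k\|^2]\le M_1\qquad\text{and}\qquad p_k^T\E_k[g_k]\ge\pi_k^2/M_H.
\end{equation}
These are the only properties of $g_k$ used in the lemmas below and in Theorem~\ref{thm:main}. By induction, \eqref{test} and \eqref{key} show that $e_k$, $d_k$, and $x_k$ are square integrable. As $f$ and $c$ are Lipschitz, the expectations below are finite.

Our first lemma bounds the steps and residuals. For $K\ge1$, let
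\[
 Q_K:=\sum_{k<K}\beta_k^2\,\E[\|d_k\|^2+\|e_k\|^2].
\]

\begin{lemma}\label{lem:Q}
There is $\omega_1>0$ such that, for all $K\ge1$,
\[
 Q_K\le\frac{\omega_1}{(1-\kappa)^2}\sum_{k<K}\Big(\beta_k^2(1+t_k^2)+\alpha_k^2\,\E[\|\hat c_k\|^2]\Big).
\]
\end{lemma}
\begin{proof}
Give sequences $\{v_k\}$ the norm $(\sum_{k<K}\E[\|v_k\|^2])^{1/2}$. Let $B$, $R$, $D$, and $T$ be the norms of $\{\beta_kb_k\}$, $\{\beta_ke_k\}$, $\{\beta_kd_k\}$, and $\{\beta_kt_k\}$. By \eqref{test},
\[
 \beta_k\|e_k\|\le\kappa\beta_k\|b_k\|+\kappa\beta_{k-1}\|e_{k-1}\|+\beta_kt_k.
\]
Since $e_{-1}=0$, this gives $R\le\kappa B+\kappa R+T$, that is, $R\le(\kappa B+T)/(1-\kappa)$. By \eqref{key},
\[
 D\le M_A(B+2R)\le2M_A(B+T)/(1-\kappa).
\]
Finally, $Q_K=D^2+R^2$, and \eqref{dual} and \eqref{gprop} give $B^2\le\sum_{k<K}(M_1\beta_k^2+\alpha_k^2\E[\|\hat c_k\|^2])$.
\end{proof}

The next lemma bounds the change in the adjoint vector. The factor $\pi_k$ in the last term is the reason that $h_k$ enters our final bound only through its square.

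\begin{lemma}\label{lem:w}
For all $k\in\N$,
\[
 \|w_{k+1}-w_k\|\le M_A(L+W\Gamma+WL_H)\beta_k\|d_k\|+M_A\zeta^{-1}(L_H\sqrt{\beta_k}+h_k)\pi_k.
\]
\end{lemma}
\begin{proof}
We have $A_{k+1}(w_{k+1}-w_k)=(\nabla f_{k+1}-\nabla f_k,0)-(A_{k+1}-A_k)w_k$. The off-diagonal part of $A_{k+1}-A_k$ has norm $\|J_{k+1}-J_k\|\le\Gamma\beta_k\|d_k\|$, and the diagonal part acts only on $p_k$. Hence
\[
 \|w_{k+1}-w_k\|\le M_A\big((L+W\Gamma)\beta_k\|d_k\|+\|H_{k+1}-H_k\|\|p_k\|\big).
\]
Now use \eqref{hk} and $\|p_k\|\le\min\{W,\pi_k/\zeta\}$.
\end{proof}

We now show that the first-order effects of the residuals cancel in the corrected merit function
\begin{equation}\label{Phi}
 \Phi_k:=f_k-\beta_{k-1}w_k^Te_{k-1}+2W\|\tilde c_k\|.
\end{equation}

\begin{lemma}\label{lem:Phi}
There is $\omega_2>0$ such that, for all $k\in\N$,
\[
 \E[\Phi_{k+1}-\Phi_k]\le-\E\Big[\frac{\beta_k\pi_k^2}{2M_H}+W\alpha_k\|\hat c_k\|\Big]
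 +\omega_2\E\big[\beta_k^2(\|d_k\|^2+\|e_k\|^2)+\beta_kh_k^2\|e_k\|^2\big].
\]
\end{lemma}
\begin{proof}
The second block of \eqref{key} reads $\beta_kJ_kd_k=\beta_kr_k-\beta_{k-1}r_{k-1}-\alpha_k\hat c_k$. Therefore
\[
 \tilde c_{k+1}=\tilde c_k-\alpha_k\hat c_k+(c_{k+1}-c_k-\beta_kJ_kd_k).
\]
The vector $\alpha_k\hat c_k$ equals $\tilde c_k$ times a number in $[0,1]$, so
\begin{equation}\label{cdec}
 \|\tilde c_{k+1}\|\le\|\tilde c_k\|-\alpha_k\|\hat c_k\|+\tfrac12\Gamma\beta_k^2\|d_k\|^2.
\end{equation}
By symmetry of $A_k$, we have $\nabla f_k^Td_k=w_k^TA_kz_k$. Using \eqref{key} and $J_kp_k=0$,
\[
 f_{k+1}-f_k\le w_k^T(\beta_ke_k-\beta_{k-1}e_{k-1})-\beta_kp_k^Tg_k-\alpha_k\lambda_k^T\hat c_k+\tfrac12L\beta_k^2\|d_k\|^2.
\]
Adding $2W$ times \eqref{cdec} and using $\|\lambda_k\|\le W$ gives
\[
 \Phi_{k+1}-\Phi_k\le-\beta_kp_k^Tg_k-W\alpha_k\|\hat c_k\|+(\tfrac12L+W\Gamma)\beta_k^2\|d_k\|^2+\beta_k\|w_{k+1}-w_k\|\|e_k\|.
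\]
Apply Lemma~\ref{lem:w} to the last term. Its first part is at most a constant times $\beta_k^2(\|d_k\|^2+\|e_k\|^2)$. For its second part, Young's inequality gives
\[
 \frac{M_A}{\zeta}\beta_k(L_H\sqrt{\beta_k}+h_k)\pi_k\|e_k\|
 \le\frac{\beta_k\pi_k^2}{2M_H}+\frac{M_HM_A^2}{\zeta^2}\beta_k(L_H^2\beta_k+h_k^2)\|e_k\|^2.
\]
Take expectations and use \eqref{gprop}, noting that $p_k$ is $\Fcal_k$-measurable.
\end{proof}

\subsection{Convergence analysis}

The errors due to noise and inexactness are collected in
\[
 S_K:=\sum_{k<K}\left(\frac{\beta_k^2(1+t_k^2)}{(1-\kappa)^2}+\beta_k\E[h_k^2\|e_k\|^2]\right).
\]
In the following theorem, the condition on $\alpha_k$ holds automatically if $\alpha_k=\beta_k$.

\begin{theorem}\label{thm:main}
There is $\omega\ge1$ such that, if $\alpha_k\le\max\{\beta_k,(1-\kappa)^2/\omega\}$ for all $k$, then for all $K\ge1$
\begin{equation}\label{main}
 \sum_{k<K}\E\big[\beta_k\mu_k+\alpha_k\|\hat c_k\|\big]\le\omega(1+S_K).
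\end{equation}
Under the same condition, the following hold.
\begin{itemize}
\item[(i)] Let $\beta_k\equiv\beta$. If $\{H_k\}$ is slowly varying and $t_k\equiv t$, then
\[
 \frac1K\sum_{k<K}\E[\mu_k]\le\frac{\omega}{K\beta}+\frac{\omega(1+t^2)}{(1-\kappa)^2}\,\beta.
\]
If instead $\{H_k\}$ is arbitrary, $\kappa=0$, and $t_k\equiv\sqrt\beta$, then the same average is at most $\omega/(K\beta)+\omega(2+4M_H^2)\beta$.
\item[(ii)] If $\sum_k\beta_k=\infty$ and $\sup_KS_K<\infty$, then $\mu_k\to0$ almost surely and $\E[\mu_k]\to0$. For slowly varying $\{H_k\}$, the second hypothesis reduces to $\sum_k\beta_k^2(1+t_k^2)<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $P_K:=\sum_{k<K}\E[\beta_k\pi_k^2+\alpha_k\|\hat c_k\|]$. We have $\Phi_0=f_0+2W\|c_0\|$ and
\[
 \Phi_K\ge f_{\inf}-W\beta_{K-1}\|e_{K-1}\|\ge f_{\inf}-\tfrac14W^2-\beta_{K-1}^2\|e_{K-1}\|^2.
\]
Summing Lemma~\ref{lem:Phi} therefore gives $\omega_3>0$ with
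\begin{equation}\label{P}
 P_K\le\omega_3(1+Q_K+S_K).
\end{equation}
Take $\omega\ge2\omega_1\omega_3$. Since $\|\hat c_k\|\le1$, the condition on $\alpha_k$ implies
\[
 \alpha_k^2\|\hat c_k\|^2\le\beta_k^2+\frac{(1-\kappa)^2}{2\omega_1\omega_3}\alpha_k\|\hat c_k\|.
\]
Lemma~\ref{lem:Q} then gives $Q_K\le2\omega_1S_K+P_K/(2\omega_3)$. Together with \eqref{P}, this yields
\begin{equation}\label{PQ}
 P_K\le2\omega_3\big(1+(2\omega_1+1)S_K\big),\qquad Q_K\le1+(4\omega_1+1)S_K.
\end{equation}
By \eqref{ctilde},
\begin{equation}\label{nu}
 \nu_k\le\|\hat c_k\|+\beta_{k-1}\|r_{k-1}\|.
\end{equation}
Using $\beta_k\le\alpha_k$ and $2\beta_k\beta_{k-1}\|r_{k-1}\|\le\beta_k^2+\beta_{k-1}^2\|e_{k-1}\|^2$, the left side of \eqref{main} is at most $2P_K+(S_K+Q_K)/2$. Thus \eqref{PQ} proves \eqref{main} once $\omega$ is large enough.

\textbf{Case (i).} Divide \eqref{main} by $K\beta$. For the second claim, use $1+t_k^2\le2$ and $h_k^2\|e_k\|^2\le4M_H^2\beta$.

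\textbf{Case (ii).} By \eqref{main}, \eqref{PQ}, and monotone convergence, almost surely
\begin{equation}\label{summable}
 \sum_k\Big(\beta_k\mu_k+\alpha_k\|\hat c_k\|+\beta_k^2(\|d_k\|^2+\|e_k\|^2)+\beta_kh_k^2\|e_k\|^2\Big)<\infty.
\end{equation}
We claim that there are $\omega_4>0$ and a random sequence $\eta_k\to0$ such that, almost surely,
\begin{equation}\label{move}
 \|x_j-x_k\|\le\omega_4\sum_{i=k}^{j-1}\beta_i+\eta_k\qquad\text{for all }j\ge k.
\end{equation}
Note that $A_i^{-1}(J_i^Ty_i,0)=(0,y_i)$. By \eqref{key} and summation by parts, $x_j-x_k$ is thus the first block of
\begin{align*}
 &-\sum_{i=k}^{j-1}\beta_iA_i^{-1}(\E_i[g_i],0)-\sum_{i=k}^{j-1}\beta_iA_i^{-1}(g_i-\E_i[g_i],0)-\sum_{i=k}^{j-1}\alpha_iA_i^{-1}(0,\hat c_i)\\
 &\qquad+\beta_{j-1}A_j^{-1}e_{j-1}-\beta_{k-1}A_k^{-1}e_{k-1}+\sum_{i=k}^{j-1}\beta_i(A_i^{-1}-A_{i+1}^{-1})e_i.
\end{align*}
The first sum has norm at most $M_A\sqrt{M_1}\sum_{i=k}^{j-1}\beta_i$. The second is an increment of a martingale that is bounded in mean square, since $\sum_i\beta_i^2<\infty$. Almost surely, it therefore tends to zero as $k\to\infty$, uniformly in $j\ge k$. By \eqref{summable}, so do the third sum and the two boundary terms. The $i$th term of the last sum has norm at most
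\[
 M_A^2\big((\Gamma+L_H)\beta_i\|d_i\|+L_H\sqrt{\beta_i}+h_i\big)\beta_i\|e_i\|.
\]
By Young's inequality, this is at most a constant times
\[
 \beta_i+\beta_i^2(\|d_i\|^2+\|e_i\|^2)+\beta_ih_i^2\|e_i\|^2,
\]
and all terms here except $\beta_i$ are summable by \eqref{summable}. This proves \eqref{move}.

We finish with a standard argument (cf.\ \cite{BT}). Fix an outcome for which \eqref{summable} and \eqref{move} hold, and let $L_\mu>0$ be a Lipschitz constant of $\mu$. Suppose that $\mu_k\ge2\epsilon>0$ for infinitely many $k$, and put $s=\epsilon/(2L_\mu\omega_4)$. For each such $k$ with $L_\mu\eta_k\le\epsilon/2$, let $j\ge k$ be the first index with $\sum_{i=k}^j\beta_i\ge s$. By \eqref{move}, $\mu_i\ge\epsilon$ for $k\le i\le j$. Hence $\sum_{i\ge k}\beta_i\mu_i\ge\epsilon s$ for arbitrarily large $k$, which contradicts \eqref{summable}. So $\mu_k\to0$ almost surely, and bounded convergence gives $\E[\mu_k]\to0$.
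\end{proof}

Let us compare the theorem with earlier results. The stationarity measure in \cite{CRZ} is the model reduction
\[
 \Delta l_k=-\tau\nabla f_k^T(v_k+u_k^{\rm true})+\|c_k\|-\|c_k+J_kv_k\|.
\]
Here $\tau>0$ is bounded, $\|v_k\|\le2\|c_k\|/\sigma$, and $u_k^{\rm true}=-Z_k(Z_k^TH_kZ_k)^{-1}Z_k^T(\nabla f_k+H_kv_k)$. It follows that
\[
 \Delta l_k\le\tau\pi_k^2/\zeta+\big(1+2\tau G(1+M_H/\zeta)/\sigma\big)\|c_k\|.
\]
When $c$ is bounded, as is assumed in \cite{CRZ}, this is $O(\mu_k)$. Parts (i) and (ii) thus give both conclusions of their theorem, in their measure, for Algorithm~\ref{alg}. Part (ii) permits, for example, $\beta_k=1/(k+1)$ and $t_k=k^{0.49}$.

The full-rank rates of \cite{ON,OT} also follow. Take slowly varying $\{H_k\}$, bounded $\{t_k\}$, $\alpha_k\equiv(1-\kappa)^2/\omega$, and $\beta_k\equiv K^{-1/2}\le\alpha_k$. Then \eqref{main} and \eqref{nu} give
\[
 \frac1K\sum_{k<K}\E[\pi_k^2]=O(K^{-1/2}),\qquad \frac1K\sum_{k<K}\E[\nu_k]\le O(K^{-1})+K^{-3/2}\sum_{k<K}\E[\|r_k\|].
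\]
An $O(1/K)$ feasibility rate is therefore obtained by keeping only the block $r_k$ of order $\beta_k$. The block $\rho_k$ need not be small.

We next consider a version with no tolerances at all. Its last part appends a standard inexact Newton restoration phase.

\begin{corollary}\label{cor:two}
Let $\{H_k\}$ be slowly varying, let $\alpha_k=\beta_k$, and let $z_k$ be the second MINRES iterate for $A_kz=-q_k$.
\begin{itemize}
\item[(a)] If $\beta_k\equiv\beta\in(0,1]$, then $K^{-1}\sum_{k<K}\E[\mu_k]=O(\beta+1/(K\beta))$.
\item[(b)] If $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$, then $\mu_k\to0$ almost surely and in expectation.
\item[(c)] Suppose that $\|c\|\le M_c$ on $\Xcal$, and let $\epsilon_L,\epsilon_c\in(0,1)$. A point $x$ with $\E[\pi(x)]\le\epsilon_L$ and, surely, $\|c(x)\|\le\epsilon_c$ can be found in $O(\epsilon_L^{-4}+\log(1/\epsilon_c))$ steps. Each step uses two MINRES iterations and at most one stochastic gradient.
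\end{itemize}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from Lemma~\ref{lem:wp} and Theorem~\ref{thm:main}.

For (c), run $K$ iterations with $\beta=K^{-1/2}$ and choose $\bar x$ uniformly from $x_0,\dots,x_{K-1}$. By (a), $\E[\pi(\bar x)]=O(K^{-1/4})$ and $\E[\|c(\bar x)\|]=O(K^{-1/2})$. Starting at $\bar x$, repeat $x\gets x+\gamma d$, where
\[
 \gamma=\min\{1,(1-\kappa_2)/(4\Gamma M_A^2M_c)\}
\]
and $(d,\delta)$ is the second MINRES iterate for the system at $x$ with $H=I$ and right-hand side $-(0,c(x))$. By Lemma~\ref{lem:wp}, $\|c(x)+J(x)d\|\le\kappa_2\|c(x)\|$ and $\|d\|\le2M_A\|c(x)\|$. Hence
\[
 \|c(x+\gamma d)\|\le\big(1-\gamma(1-\kappa_2)\big)\|c(x)\|+2\Gamma M_A^2\gamma^2\|c(x)\|^2\le\big(1-\tfrac12\gamma(1-\kappa_2)\big)\|c(x)\|.
\]
So $O(1+\log(1/\epsilon_c))$ steps give $\|c(x)\|\le\epsilon_c$, and their total length is at most $4M_A\|c(\bar x)\|/(1-\kappa_2)$. As $\pi$ is Lipschitz, the final point satisfies $\E[\pi(x)]=O(K^{-1/4})$.
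\end{proof}

Two iterations cannot be reduced to one. If $f\equiv0$ and $g_k\equiv0$, then $q_0$ has the form $(0,v)$. Since $q_0^TA_0q_0=0$, the first MINRES iterate is zero. By induction this happens at every step, and the method never leaves an infeasible starting point.

Slow variation can be dispensed with if the work per step is bounded only in expectation. We use randomized truncation \cite{RG}, which was applied to Krylov solvers in \cite{Pot}. Let $u^{(j)}$ be the first block of the first MINRES iterate for $A_kz=-(g_k,0)$ whose residual has norm at most $4^{-j}\|g_k\|$, so that $u^{(0)}=0$. Draw an independent integer $N\ge1$ with $\mathbb{P}[N\ge j]=2^{1-j}$, and set
\[
 u_k:=\sum_{j=1}^N2^{j-1}\big(u^{(j)}-u^{(j-1)}\big).
\]
This is an unbiased estimate of the tangential step, but it need not lie near $\Null(J_k)$. Residual feedback then supplies the projection and the normal step.

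\begin{corollary}\label{cor:any}
Let $\{H_k\}$ satisfy only Assumption~\ref{a:H}. Run the method of Corollary~\ref{cor:two} with $(I,-u_k)$ in place of $(H_k,g_k)$. Then (a), (b), and the step count in (c) hold. The expected number of MINRES iterations per step is at most $2+4\lceil2/(1-\kappa_2)\rceil$.
\end{corollary}
\begin{proof}
Let $u^*=-Z_k(Z_k^TH_kZ_k)^{-1}Z_k^Tg_k$. By Lemma~\ref{lem:wp}, $\|u^{(j)}-u^*\|\le4^{-j}M_A\|g_k\|$, so
\[
 \|u^{(j)}-u^{(j-1)}\|\le5\cdot4^{-j}M_A\|g_k\|.
\]
Thus $\|u_k\|\le3M_A\|g_k\|$, and the expectation of $u_k$ over $N$ telescopes to $u^*$. For the identity matrix, the first block of the adjoint vector is $p_k=Z_kZ_k^T\nabla f_k$. Hence
\[
 p_k^T\E_k[-u_k]=\nabla f_k^TZ_k(Z_k^TH_kZ_k)^{-1}Z_k^T\nabla f_k\ge\pi_k^2/M_H.
\]
So $-u_k$ satisfies \eqref{gprop} with $9M_A^2M_1$ in place of $M_1$. The identity satisfies Assumption~\ref{a:H} and is slowly varying, so the preceding proofs apply.

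Finally, $\kappa_2^{\lceil2/(1-\kappa_2)\rceil}\le\exp(-2)<1/4$. Computing $u_k$ therefore takes at most $2N\lceil2/(1-\kappa_2)\rceil$ iterations, and $\E[N]=2$.
\end{proof}

\section{Sharpness Results}\label{sec:sharp}

The examples in this section use the Huber function, defined by $\psi(s)=s^2/2$ for $|s|\le1$ and $\psi(s)=|s|-1/2$ otherwise. The $i$th coordinate of $x$ is written $[x]_i$.

\subsection{Discarding the residual}

Our first result shows that, without feedback, no fixed forcing term is small enough for all problems, whatever the step sizes.

\begin{theorem}\label{thm:fail}
For every $\kappa\in(0,1)$, there is an instance satisfying Assumptions~\ref{a:prob}--\ref{a:H}, with a linear constraint, feasible $x_0$, constant $H_k$, and bounded noise, that has the following property. Let $(d_k,\delta_k)$ be the first MINRES iterate for $A_kz=-(g_k,c_k)$ with relative residual at most $\kappa$. Let $x_{k+1}=x_k+\gamma_kd_k$ for any deterministic $\{\gamma_k\}\subset(0,1]$. Then, with probability at least $1/2$, $\pi_k=1$ for all $k$.
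\end{theorem}
\begin{proof}
In $\R^4$, take $f(x)=\psi([x]_1)$, $c(x)=[x]_4$, $H=\operatorname{diag}(1,4,1,1)$, and $x_0=(11,0,0,0)$. Put $s=3/\kappa$. Let the errors $g_k-\nabla f_k$ be independent and uniform on the four vectors $(-3,0,\pm s,0)$ and $(3,\pm s,0,0)$.

The span of the first three coordinate vectors is invariant under $A_k$, so all iterates are feasible. One MINRES iteration gives $d=-\theta g_k$ with $\theta=g_k^THg_k/\|Hg_k\|^2$. While $[x_k]_1\ge1$, we have $\pi_k=1$ and two equally likely cases.
\begin{itemize}
\item If $g_k=(-2,0,\pm s,0)$, then $\theta=1$, the residual is zero, and $[d]_1=2$.
\item If $g_k=(4,\pm s,0,0)$, then the residual has norm at most $\|g_k-Hg_k/4\|=3\le\kappa\|g_k\|$, and $[d]_1=-(4+s^2)/(1+s^2)\ge-1.3$.
\end{itemize}
In both cases MINRES stops after this iteration. Now $\frac12(\exp(-0.2)+\exp(0.13))<1$, so Jensen's inequality gives $\E_k[\exp(-\gamma_k[d_k]_1/10)]\le1$. Thus $\exp(-[x_k]_1/10)$, stopped when $[x_k]_1<1$ first occurs, is a nonnegative supermartingale. By the maximal inequality, this ever occurs with probability at most $\exp(-1)<1/2$.
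\end{proof}

The normal steps of \cite{CRZ,OT} vanish in this example, so the system above is their tangential system. While $[x_k]_1\ge1$, the residual has norm at most $\kappa\min\{\|g_k\|,\|g_{k-1}\|\}$. The Cauchy--Schwarz inequality also gives $-g_k^Td_k\ge d_k^THd_k\ge\|d_k\|^2$. These steps therefore meet every requirement of Termination Test~1 of \cite{CRZ} except the $O(\beta_k)$ residual bound. That bound cannot be omitted from their method.

\subsection{The exact order of the limiting error}

Our second result shows that Theorem~\ref{thm:main} has the right dependence on the absolute tolerance and on the variation of $\{H_k\}$. For $\beta\in(0,1]$, $t\ge0$, and $h\in[0,1]$, consider Algorithm~\ref{alg} with $\alpha_k=\beta_k\equiv\beta$, $\kappa=0$, and $t_k\equiv t$. Let $\mathcal{E}(\beta,t,h)$ be the supremum of
\[
 \limsup_{K\to\infty}\frac1K\sum_{k<K}\E[\mu_k]
\]
over all solvers satisfying \eqref{test} and all instances with
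\[
 G=L=\Gamma=\sigma=\zeta=M_g=1,\quad M_J=M_H=2,\quad f_0-f_{\inf}+\|c_0\|\le1,\quad \|H_{k+1}-H_k\|\le h.
\]

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that
\[
 \tfrac1{27}\min\{1,\beta+(\beta+h^2)t^2\}\le\mathcal{E}(\beta,t,h)\le C\min\{1,\beta+(\beta+h^2)t^2\}.
\]
\end{theorem}
\begin{proof}
The upper bound follows from $\mu\le2$ and from \eqref{main} with $L_H=0$. For the lower bound, we give three instances in $\R^2$, each with $y_k=\delta_k=0$.

\textbf{Case 1: noise.} Take $f=\psi([x]_1)$, $c=[x]_2$, $x_0=0$, $H_k=I$, exact solves, and independent gradient errors uniform on $(\pm1,0)$. Then $[x_{k+1}]_1=(1-\beta)[x_k]_1\mp\beta$ stays in $[-1,1]$, and $\E[\mu_k]\to\beta/(2-\beta)\ge\beta/2$.

\textbf{Case 2: constraint curvature.} Take $f=0$, $g_k=0$, $c=[x]_2+\psi([x]_1)$, and $H_k=I$. Put $a=\min\{t,\beta^{-1/2}\}$ and $s=\beta a/2\le1/2$. Choose $x_0$ with $[x_0]_1=s$ and $c_0=sa\le1/2$. Let the solver return $d_k=(-(-1)^ka,0)$. Then $[x_k]_1=(-1)^ks$, $c_k=sa$, and $J_kd_k=-sa$. By induction, $r_k=0$, and $\rho_k=\rho_{k-1}+d_k$ alternates between $(-a,0)$ and $0$. So \eqref{test} holds, and $\mu_k=sa=\frac12\min\{1,\beta t^2\}$ for all $k$.

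\textbf{Case 3: varying matrices.} Put $a=\min\{t,1/h\}$, with $1/0=\infty$, and $\gamma=ha/(2+h)\le1/2$. Take $f=\gamma\psi([x]_1)$, $c=[x]_2$, $x_0=(1,0)$, and exact gradients. For even $k$, let $H_k=I$ and $d_k=(a-\gamma,0)$. For odd $k$, let $H_k=(1+h)I$ and $d_k=-(a-\gamma,0)$. Since $a\ge\gamma$, we have $[x_k]_1\ge1$ and $g_k=(\gamma,0)$ throughout. The only possibly nonzero entry of the residual is $[\rho_k]_1$. It equals $a$ for even $k$, and
\[
 a+\gamma-(1+h)(a-\gamma)=0
\]
for odd $k$. So \eqref{test} holds, and $\mu_k=\gamma^2\ge\frac19\min\{1,h^2t^2\}$ for all $k$.

The largest of the three lower bounds is at least their mean, which proves the claim.
\end{proof}

For comparison, suppose that Algorithm~\ref{alg} discards each residual. With $f=0$, $g_k=0$, $c=[x]_2$, and $c_0=\min\{t,1\}$, the solver may return zero forever, and then $\mu_k\equiv\min\{t,1\}$. An $O(\beta)$ limiting error thus requires $t=O(\beta)$ without feedback. With feedback, the exact threshold is $t=O(\sqrt\beta)$ when $h=1$, and $t=O(1)$ when $h=O(\sqrt\beta)$. In the latter case, the worst-case limiting error vanishes as $\beta\to0$ if and only if $t=o(\beta^{-1/2})$.

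\section{Conclusion}\label{sec:con}

The subproblems of a stochastic SQO method need not be solved more accurately as the step size decreases. Storing one residual vector gives the guarantees of \cite{CRZ}, without conditioning and with almost sure convergence, at a bounded (or, for arbitrary Hessian approximations, bounded expected) number of solver iterations per step.

Several questions remain. Unlike \cite{OT}, our analysis needs Jacobians of full rank. With a fixed forcing term alone, our bound on the average infeasibility of the iterates is $O(K^{-1/2})$, and the stronger guarantee in Corollary~\ref{cor:two}(c) concerns the restored point. We have not shown that the factor $(1-\kappa)^{-2}$ is sharp. This factor can be large for two MINRES iterations on an ill-conditioned system, so the best number of inner iterations in practice should be studied numerically.

\begin{thebibliography}{99}
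\bibitem{BBG} A.~S. Berahas, R.~Bollapragada, and S.~Gupta. Retrospective approximation sequential quadratic programming for stochastic optimization with general deterministic nonlinear constraints. arXiv:2505.19382, 2025.
\bibitem{BBZ} A.~S. Berahas, R.~Bollapragada, and B.~Zhou. An adaptive sampling sequential quadratic programming method for equality constrained stochastic optimization. arXiv:2206.00712, 2022.
\bibitem{BCRZ} A.~S. Berahas, F.~E. Curtis, D.~P. Robinson, and B.~Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. \emph{SIAM J. Optim.}, 31(2):1352--1379, 2021.
\bibitem{BT} D.~P. Bertsekas and J.~N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.}, 10(3):627--642, 2000.
\bibitem{BCN} R.~H. Byrd, F.~E. Curtis, and J.~Nocedal. An inexact SQP method for equality constrained optimization. \emph{SIAM J. Optim.}, 19(1):351--369, 2008.
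\bibitem{CJW} F.~E. Curtis, X.~Jiang, and Q.~Wang. Almost-sure convergence of iterates and multipliers in stochastic sequential quadratic optimization. arXiv:2308.03687, 2023.
\bibitem{COR} F.~E. Curtis, M.~J. O'Neill, and D.~P. Robinson. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. arXiv:2112.14799.
\bibitem{CRZ} F.~E. Curtis, D.~P. Robinson, and B.~Zhou. Inexact sequential quadratic optimization for minimizing a stochastic objective function subject to deterministic nonlinear equality constraints. arXiv:2107.03512, 2021.
\bibitem{DES} R.~S. Dembo, S.~C. Eisenstat, and T.~Steihaug. Inexact Newton methods. \emph{SIAM J. Numer. Anal.}, 19(2):400--408, 1982.
\bibitem{NM} S.~Na and M.~W. Mahoney. Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. arXiv:2205.13687, 2022.
\bibitem{ON} M.~J. O'Neill. A two stepsize SQP method for nonlinear equality constrained stochastic optimization. arXiv:2408.16656, 2024.
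\bibitem{OT} M.~J. O'Neill and A.~Tang. Complexity of an inexact stochastic SQP algorithm for equality constrained optimization. arXiv:2604.14351, 2026.
\bibitem{PS} C.~C. Paige and M.~A. Saunders. Solution of sparse indefinite systems of linear equations. \emph{SIAM J. Numer. Anal.}, 12(4):617--629, 1975.
\bibitem{Pot} A.~Potapczynski, L.~Wu, D.~Biderman, G.~Pleiss, and J.~P. Cunningham. Bias-free scalable Gaussian processes via randomized truncations. In \emph{Proc. ICML}, 2021.
\bibitem{RG} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63(5):1026--1043, 2015.
\bibitem{Seide} F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. In \emph{Proc. Interspeech}, 2014.
\bibitem{SK} S.~U. Stich and S.~P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.
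\end{thebibliography}

\end{document}
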